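\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}
\title{Tight Information-Theoretic Bounds for Integral Estimation\\
with Fewer Queries than Gaussian Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many queries a deterministic method needs in order to integrate a bounded function on the $d$-dimensional cube whose fourth derivative in each coordinate is zero. Gaussian Quadrature integrates these functions exactly from $2^d$ points, and no exact method uses fewer. We show that it becomes exponentially suboptimal once any fixed error $\epsilon$ is allowed. Up to absolute constant factors, the optimal number of noiseless queries is $\binom{d}{k}$, where $k$ is the $(1-\epsilon)$-quantile of the binomial distribution with parameters $d$ and $1/3$. The exact base of the curse of dimensionality is therefore $3/2^{2/3}=1.8898\ldots$ The base is unchanged by noise of standard deviation $4^{-d}$, and at every fixed noise level $1.98^d$ queries give an exponentially small error. For degree $2m-1$ in each coordinate, the base is $(e/\pi)m+O(1)$, against $m$ for Gaussian Quadrature. Our method also determines the complexity of the Veronese class of Novak and Sengelen Sevim with queries inside the cube. This complexity was previously known only with queries outside it.
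\end{abstract}

\section{Introduction}

The usual way to integrate over a cube is to apply a one-dimensional rule in every coordinate. For functions that are cubic in each coordinate, Simpson's Rule then needs $3^d$ points and Gaussian Quadrature needs $2^d$. The second method looks impossible to improve. It has the fewest points of any exact method, and its weights are equal, so deleting a fraction of the points loses the same fraction of the weight.

Adams, Barik and Honorio \cite{ABH} compared these two methods under a noisy oracle, and asked whether they are minimax optimal when the dependence on $d$ is taken into account. For functions with zero fourth derivatives in each coordinate, they showed that Gaussian Quadrature has error of order $\sigma/\sqrt{T}$ per unit volume, where $\sigma^2$ is the noise variance and the number of queries $T$ is a multiple of $2^d$. They concluded that the room for better methods lies in degree four and above.\footnote{We do not use the lower bound of \cite{ABH}. Its factor $\sqrt d$ cannot hold with an absolute constant: the functions in its proof are affine, so averaging $T$ queries at the center already gives error at most $\sigma/\sqrt T$ per unit volume.} In high dimension, however, the main cost is the first $2^d$ queries. The question that remains is whether this cost is necessary.

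Exponential lower bounds are known for many integration problems \cite{HNUW,HKNV}, including the class of functions with all partial derivatives bounded by one \cite{SS}. The exact base of the exponential is known much less often. Vyb\'iral \cite{Vyb} found the exact error for a Hilbert space of trigonometric polynomials. The closest work to ours is by Novak and Sengelen Sevim \cite{NSS}, who found the exact error for a trigonometric ``Veronese'' class when queries \emph{outside} the region of integration are allowed. For queries inside the region, their bounds leave the base between $1.105\ldots$ and $2$. In both problems, the optimal method deletes points from a product rule. Deleting points from Gaussian Quadrature or Simpson's Rule does not give a base below $2$.

In this paper, we show that the base for bounded coordinatewise cubics is exactly $3/2^{2/3}$, and we find the optimal number of queries up to an absolute constant factor. The lower bound adapts the projection argument of \cite{HKNV,SS,NSS} to polynomials on an interval. The main contribution is a method that matches it. The method evaluates a truncation of Simpson's Rule, which has about $2.38^d$ points, by querying about $1.89^d$ \emph{other} points on the main diagonals of the cube. We then show that Gaussian Quadrature is exponentially suboptimal in the noisy model of \cite{ABH} at every fixed noise level. Finally, we treat higher degrees and close the gap in \cite{NSS}.

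\section{Preliminaries}

In this section, we define the problem and the integration methods. Let $\F_n$ be the class of real polynomials in $d$ variables that have degree at most $n$ in each variable and satisfy $|f|\le1$ on $[-1,1]^d$. We wish to estimate
\[
I(f)=2^{-d}\int_{[-1,1]^d}f(x)\,dx .
\]
The normalization loses nothing. For the region $[-r,r]^d$ and the bound $|f|\le M$, replace $\sigma$ below by $\sigma/M$ and multiply all errors by $2^dr^dM$.

We write $\mu$ for the uniform probability measure on $[-1,1]$, $\Bin(d,p)$ for a binomial random variable, and $[t^j]g$ for the coefficient of $t^j$ in the Taylor series of $g$ at zero. We let $\binom{d}{\le k}=\sum_{l=0}^k\binom dl$, which is zero for $k=-1$. Logarithms are natural.

\subsection{Minimax Error and Query Complexity}

A zero-order stochastic oracle $\phi$ answers a query $x\in[-1,1]^d$ with a fresh independent random variable of mean $f(x)$ and variance at most $\sigma^2$. A model $\mathcal M\in\mathbb M_T$ makes at most $T$ queries and returns an estimate $I_{\mathcal M}$. Each query point, and the estimate, may be an arbitrary measurable function of the earlier answers. The minimax error and the query complexity are
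\[
\epsilon^*(\F,T,\sigma)=\inf_{\mathcal M\in\mathbb M_T}\sup_{\phi}\sup_{f\in\F}\mathbf E_\phi|I(f)-I_{\mathcal M}|,
\qquad
T^*(\F,\epsilon,\sigma)=\min\{T:\epsilon^*(\F,T,\sigma)\le\epsilon\}.
\]
Both are nondecreasing in $\sigma$, so a lower bound for $\sigma=0$ holds at all noise levels.

Like the methods of \cite{ABH}, our models have no randomness of their own. This matters, since Monte Carlo sampling has expected error at most $\sqrt{(1+\sigma^2)/T}$ on any function bounded by one.

\subsection{Gaussian Quadrature Method}

For a function $f$, define the even function
\[
A(t)=2^{-d}\sum_{s\in\{-1,1\}^d}f(ts),\qquad\text{and let}\qquad a_j=[t^{2j}]A .
\]
Gaussian Quadrature returns $A(1/\sqrt3)$, which equals $I(f)$ for every $f\in\F_3$.

\subsection{Diagonal Method}\label{sec:method}

Fix an integer $0\le k<d/2$. For $s\in\{-1,1\}^d$, let $|s|$ be the number of negative entries. Let $q_k$ be the polynomial of degree at most $d-2k-2$ with $q_k(l)=(-1)^l$ for all integers $k<l<d-k$. If $d=2k+1$, then $q_k=0$. Define
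\[
W_k(s)=2^{-d}\bigl(1-(-1)^{|s|}q_k(|s|)\bigr),\qquad B_k(t)=\sum_{s\in\{-1,1\}^d}W_k(s)f(ts).
\]
The weight $W_k(s)$ is zero unless $|s|\le k$ or $|{-s}|\le k$.

For $f\in\F_3$, the polynomial $B_k$ has degree at most $3d$. It can therefore be interpolated from the Chebyshev points $t_i=\cos\frac{(2i+1)\pi}{6d+2}$, $0\le i\le 3d$. These points are symmetric about zero, so it suffices to query $f$ at the points $t_is$ with $|s|\le k$. There are at most $(3d+1)\binom d{\le k}$ of them. The Diagonal method returns
\begin{equation}\label{eq:method}
D_k(f)=\sum_{j=0}^k3^{-j}\,\Prob[\Bin(d-j,1/3)\le k-j]\;[t^{2j}]B_k .
\end{equation}

\section{Main Results}

In this section, we state our four theorems. Throughout, let
\[
\beta=3/2^{2/3}=1.8898\ldots,\qquad \tau_k=\Prob[\Bin(d,1/3)>k].
\]
Theorem \ref{thm:main} is the main result. It says that integrating $\F_3$ with error $\epsilon$ takes about as many queries as there are words in an optimal code that compresses $d$ Bernoulli$(1/3)$ bits with failure probability $\epsilon$. In particular, $\log\beta$ is the entropy of one such bit.

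\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0<\epsilon<1$, and let $k\ge0$ be the least integer with $\tau_k\le\epsilon$. Then
\begin{equation}\label{eq:main1}
\binom{d}{\le k-1}<T^*(\F_3,\epsilon,0)\le(3d+1)\binom d{\le k}.
\end{equation}
If $d/4\le k\le 2d/5$, which holds for every fixed $\epsilon$ once $d$ is large, then
\begin{equation}\label{eq:main2}
\frac14\binom dk\le T^*(\F_3,\epsilon,0)\le18\binom dk .
\end{equation}
In particular, let $\epsilon$ be fixed and let $z$ be the $(1-\epsilon)$-quantile of the standard normal distribution. Then, as $d\to\infty$,
\begin{equation}\label{eq:main3}
T^*(\F_3,\epsilon,0)=\Theta\left(\frac{\beta^d\,2^{z\sqrt{2d}/3}}{\sqrt d}\right).
\end{equation}
\end{theorem}

Next, we allow noise. The Diagonal method has large weights of both signs, but $2d$ bits of precision per query are enough to keep the base $\beta$. At a fixed noise level, we apply the method to one fifth of the coordinates and use Gaussian Quadrature on the rest. Even with all repeated queries counted, this is exponentially cheaper than a single pass of Gaussian Quadrature.

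\begin{theorem}\label{thm:noise}
\begin{enumerate}
\item[(a)] If $\sigma\le4^{-d}$, then as $d\to\infty$, the error $\epsilon^*(\F_3,\lfloor b^d\rfloor,\sigma)$ tends to $1$ for every fixed $1\le b<\beta$, and to $0$ for every fixed $b>\beta$.
\item[(b)] There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$ and all $\sigma\ge0$,
\[
\epsilon^*\bigl(\F_3,\lfloor1.98^d\rfloor,\sigma\bigr)\le(1+\sigma)e^{-cd}.
\]
\end{enumerate}
\end{theorem}

We now turn to degree $2m-1$, for which Gaussian Quadrature uses $m^d$ points. Define the $m\times m$ matrix and the number
\[
G_m=\frac1m\left(\frac{1}{1-4(i-j)^2}\right)_{0\le i,j<m},\qquad \alpha_m=\exp(-\tr G_m\log G_m).
\]
We will see that $G_m$ is positive semidefinite with trace one. Let $P_m$ be the Legendre polynomial with $P_m(1)=1$, let $z_1,\dots,z_{m-1}$ be the zeros of $P_m'$, and define
\begin{equation}\label{eq:lobatto}
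w_0=\frac{2}{m(m+1)},\qquad w_i=\frac1{m(m+1)P_m(z_i)^2}\quad(1\le i<m),\qquad \beta_m=\prod_{i=0}^{m-1}w_i^{-w_i}.
\end{equation}

\begin{theorem}\label{thm:degree}
Fix $m\ge2$ and $0<\epsilon<1$. Then $\beta_m<m$, and as $d\to\infty$,
\[
\alpha_m^{\,d-o(d)}\le T^*(\F_{2m-1},\epsilon,0)\le\beta_m^{\,d+o(d)}.
\]
Moreover, for every fixed $\sigma\ge0$,
\[
\left(\frac e\pi\,m\right)^{d-o(d)}\le T^*(\F_{2m-1},\epsilon,\sigma)\le\left(\frac e\pi\,(m+3)\right)^{d+o(d)}.
\]
\end{theorem}

For cubics, $\alpha_2=\beta_2=\beta$. For quintics, $2.76<\alpha_3<\beta_3<2.80$. Since $\F_n\subset\F_{n+1}$, the base is $\frac{e}{2\pi}n+O(1)$ for even as well as odd degrees $n$.

Finally, we consider the Veronese class of \cite{NSS}. After a translation, it consists of the functions
\[
f(x)=\zeta(x)^{\mathsf T}M\zeta(x),\qquad \zeta(x)=\bigotimes_{i=1}^d\bigl(\cos\tfrac{x_i}2,\ \sin\tfrac{x_i}2\bigr)^{\mathsf T},
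\]
where $M$ is a real symmetric matrix of operator norm at most one. The region of integration is $[-\frac12,\frac12]^d$. Let $n^{\rm ext}(\epsilon,d)$ be the noiseless query complexity with queries anywhere in $\mathbb R^d$, which is determined exactly in \cite{NSS}. Let $n^{\square}(\epsilon,d)$ be the same quantity with queries in the region of integration.

\begin{theorem}\label{thm:veronese}
For every fixed $0<\epsilon<1$ and all sufficiently large $d$,
\[
n^{\rm ext}(\epsilon,d)\le n^{\square}(\epsilon,d)\le900\,n^{\rm ext}(\epsilon,d).
\]
In particular, $n^\square(\epsilon,d)^{1/d}\to p^{-p}(1-p)^{-(1-p)}=1.10546\ldots$, where $p=\frac12-\sin\frac12$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}: Matching Lower and Upper Bounds}

In this section, we first construct, for any set of query points, a bounded polynomial that vanishes at those points and has a large integral. We then show that a truncation of Simpson's Rule has exactly the error in this lower bound. Finally, we show that the truncation can be computed from few queries.

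\subsection{Defining the Hard Functions}\label{sec:lower}

We work with a general degree $2m-1$, since this is needed for Theorem \ref{thm:degree}. The idea of projecting away from the queried feature vectors comes from \cite{HKNV,SS,NSS}, and it parallels the converse to quantum source coding \cite{Sch}. A nonconstant vector of real polynomials cannot have constant length on an interval. We therefore use two feature vectors for each coordinate.

Write $x=\cos\theta$ with $\theta\in[0,\pi]$. Let $\nu_i=m-\frac12-2i$ for $0\le i<m$, and define vectors in $\mathbb R^m$ by
\[
v_+(x)=m^{-1/2}(\cos\nu_i\theta)_i,\qquad v_-(x)=m^{-1/2}(\sin\nu_i\theta)_i .
\]
Then $\|v_+(x)\|^2+\|v_-(x)\|^2=1$. The $(i,j)$ entry of $v_\pm v_\pm^{\mathsf T}$ is
\[
\frac1{2m}\Bigl(\cos\bigl(2(i-j)\theta\bigr)\pm\cos\bigl((2m-1-2i-2j)\theta\bigr)\Bigr).
\]
Both cosines are Chebyshev polynomials in $x$ of degree at most $2m-1$. The second is odd, and the first has mean $1/(1-4(i-j)^2)$ under $\mu$. Hence
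\[
\int v_+v_+^{\mathsf T}\,d\mu=\int v_-v_-^{\mathsf T}\,d\mu=\tfrac12G_m .
\]
In particular, $G_m$ is positive semidefinite with trace one. For $b\in\{+,-\}^d$ and $x\in[-1,1]^d$, let $v_b(x)=\bigotimes_i v_{b_i}(x_i)$. Then $\sum_b\|v_b(x)\|^2=1$ and $I(v_bv_b^{\mathsf T})=2^{-d}G_m^{\otimes d}$.

Take any $\mathcal M\in\mathbb M_T$, and let $X$ be the set of points that it queries when every answer is zero. Let $\Pi_b$ be the orthogonal projection onto the span of $\{v_b(x):x\in X\}$, and define
\[
f(x)=1-\sum_b\|\Pi_bv_b(x)\|^2=1-\sum_b\tr\bigl(\Pi_bv_b(x)v_b(x)^{\mathsf T}\bigr).
\]
This polynomial has degree at most $2m-1$ in each variable, takes values in $[0,1]$, and vanishes on $X$. With the noiseless oracle, $\mathcal M$ gives the same estimate for $f$ and for $-f$. Its error on one of them is thus at least
\[
I(f)=1-2^{-d}\sum_b\tr\bigl(\Pi_bG_m^{\otimes d}\bigr).
\]
Each $\Pi_b$ has rank at most $T$, so each trace is at most the sum of the $T$ largest eigenvalues of $G_m^{\otimes d}$. We have proved the following lemma.

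\begin{lemma}\label{lem:lower}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G_m^{\otimes d}$. For $0\le T\le m^d$ and all $\sigma\ge0$,
\[
\epsilon^*(\F_{2m-1},T,\sigma)\ge1-(\lambda_1+\dots+\lambda_T).
\]
\end{lemma}

The matrix $G_2$ has eigenvalues $2/3$ and $1/3$. So $G_2^{\otimes d}$ has the eigenvalue $(1/3)^l(2/3)^{d-l}$ with multiplicity $\binom dl$, and
\begin{equation}\label{eq:lower}
T\le\binom d{\le k}\quad\Longrightarrow\quad\epsilon^*(\F_3,T,\sigma)\ge\tau_k .
\end{equation}
All $2^d$ eigenvalues are positive. This recovers the fact that exact integration needs $2^d$ points. By scaling, it also shows that without a bound on $f$, every method with fewer points has infinite maximum risk.

\subsection{Truncating Simpson's Rule}

Every cubic $g$ in one variable satisfies
\[
\frac{g(t)+g(-t)}2=(1-t^2)\,g(0)+t^2\,\frac{g(1)+g(-1)}2 .
\]
At $t=1/\sqrt3$, the left side is Gaussian Quadrature and the right side is Simpson's Rule. Let $f\in\F_3$, and let $y_l\in[-1,1]$ be the average of $f$ over the points of $\{-1,0,1\}^d$ with exactly $l$ nonzero coordinates. Applying the identity in every coordinate gives $A(t)=Y(t^2)$, where
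\begin{equation}\label{eq:Y}
Y(u)=\sum_{l=0}^d\binom dl u^l(1-u)^{d-l}y_l .
\end{equation}
Thus $I(f)=Y(1/3)$. Let $S_k(f)$ be the sum of the terms with $l\le k$ in $Y(1/3)$. Then
\begin{equation}\label{eq:trunc}
|I(f)-S_k(f)|\le\tau_k .
\end{equation}

As written, $S_k$ uses $\sum_{l\le k}2^l\binom dl$ points, which is about $2.38^d$ for $k\approx d/3$. The useful fact is that it depends only on the first $k+1$ coefficients of $Y$. Indeed, the expansion $u^j=\sum_{l\ge j}\binom{d-j}{l-j}u^l(1-u)^{d-l}$ shows that
\[
\binom dl y_l=\sum_{j\le l}\binom{d-j}{l-j}[u^j]Y .
\]
Therefore, for any polynomial of the form \eqref{eq:Y} and any $p\in(0,1)$,
\begin{equation}\label{eq:jets}
\sum_{l=0}^k\binom dl p^l(1-p)^{d-l}y_l=\sum_{j=0}^kp^j\,\Prob[\Bin(d-j,p)\le k-j]\;[u^j]Y .
\end{equation}
In our case $p=1/3$ and $[u^j]Y=a_j$. It remains to compute $a_0,\dots,a_k$ without visiting all the diagonals.

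\subsection{Moving the Queries onto Few Diagonals}

The weights $W_k$ imitate the uniform distribution on $\{-1,1\}^d$ up to degree $2k+1$. They are built by interpolating parity on the middle layers, a device from circuit complexity \cite{ABFR}. The same set of sign vectors appears in Lee's decomposition of elementary symmetric polynomials into powers \cite{Lee}.

\begin{lemma}\label{lem:design}
Let $0\le k<d/2$, and let $f$ be real analytic on $\mathbb R^d$. Then $B_k$ is even, and $B_k(t)-A(t)=O(t^{2k+2})$ as $t\to0$. Moreover, $\sum_s|W_k(s)|\le2^{d+1}3^{-k}$.
\end{lemma}

The proof is in Appendix \ref{app:lemmas}. The lemma gives $[t^{2j}]B_k=a_j$ for $j\le k$. Comparing \eqref{eq:method} with \eqref{eq:jets}, and using \eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:upper}
D_k(f)=S_k(f)\qquad\text{and}\qquad|I(f)-D_k(f)|\le\tau_k\qquad\text{for all }f\in\F_3 .
\end{equation}

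\subsection{Removing the Factor $3d+1$}

With exact values, we can shrink the query points toward the center, in the way that border rank is used in algebraic complexity \cite{Bini}. The diagonal through $s$ then needs only $2(k-|s|+1)$ points.

\begin{lemma}\label{lem:shrink}
Let $\F$ be a bounded subset of a finite-dimensional space of real analytic functions on $\mathbb R^d$, and let $0\le k\le2d/5$. Every fixed linear combination of $a_0,\dots,a_k$ can be approximated uniformly on $\F$, to any accuracy, by a linear combination of at most $18\binom dk$ values of $f$. The points can be taken in any prescribed neighborhood of the origin.
\end{lemma}

This proof is also in Appendix \ref{app:lemmas}.

\subsection{Concluding the Proof of Theorem \ref{thm:main}}

Since $\tau_{k-1}>\epsilon$, the lower bound in \eqref{eq:main1} follows from \eqref{eq:lower}. If $k<d/2$, the upper bound follows from \eqref{eq:upper}. If $k\ge d/2$, then $(3d+1)\binom d{\le k}\ge2^d$, and we use Gaussian Quadrature.

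Now suppose that $d/4\le k\le2d/5$. Then
\[
\binom d{k-1}=\frac k{d-k+1}\binom dk\ge\frac14\binom dk,
\]
which gives the lower bound in \eqref{eq:main2}. By \eqref{eq:jets}, Lemma \ref{lem:shrink} applies to $S_k$. The minimax error is an infimum, so \eqref{eq:trunc} gives $\epsilon^*(\F_3,18\binom dk,0)\le\tau_k\le\epsilon$. This proves \eqref{eq:main2}.

Finally, fix $\epsilon$. The Berry--Esseen theorem gives $k=d/3+z\sqrt{2d}/3+O(1)$. The local limit theorem then gives $\Prob[\Bin(d,1/3)=k]=\Theta(d^{-1/2})$. Since
\[
\binom dk=\Prob[\Bin(d,1/3)=k]\;\beta^d\,2^{k-d/3},
\]
equation \eqref{eq:main3} follows from \eqref{eq:main2}. \qed

\section{Concluding Remarks}

Three questions remain open. First, at a fixed noise level $\sigma>0$, we have only shown that the base for cubics lies between $\beta$ and $1.98$. Second, our methods for cubics use negative weights, and we do not know whether any rule with positive weights has a base below $2$. Third, for degree five and above, the bounds $\alpha_m$ and $\beta_m$ are close but we have not determined the exact base.

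\appendix

\section{Proof of Lemmas Used in Theorem \ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:design}}

\begin{proof}
Uniqueness of interpolation gives $q_k(d-l)=(-1)^dq_k(l)$. Hence $W_k(-s)=W_k(s)$, and $B_k$ is even.

Let $g$ be a polynomial of total degree at most $2k+1$. Since $|s|=(d-\sum_is_i)/2$, the product $q_k(|s|)g(s)$ is a polynomial in $s$ of total degree at most $d-1$. Each of its monomials omits some variable, so it is orthogonal on $\{-1,1\}^d$ to $(-1)^{|s|}=s_1\cdots s_d$. Therefore
\[
\sum_sW_k(s)g(s)=2^{-d}\sum_sg(s).
\]
Applying this to the homogeneous Taylor terms of $f$ of degrees $0,\dots,2k+1$ gives $B_k(t)-A(t)=O(t^{2k+2})$.

For the last claim, Newton's interpolation formula gives
\[
q_k(l)=(-1)^{k+1}\sum_{i=0}^{d-2k-2}(-2)^i\binom{l-k-1}{i}.
\]
Thus $|q_k(l)|\le3^{l-k-1}$ for integers $l\ge d-k$. By the symmetry of $W_k$,
\[
\sum_s|W_k(s)|=2^{1-d}\sum_{l\ge d-k}\binom dl\bigl|1-(-1)^lq_k(l)\bigr|
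\le1+2^{1-d}\,4^d\,3^{-k-1}\le2^{d+1}3^{-k}.
\]
The last step uses $2^d3^{-k}\ge1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shrink}}

\begin{proof}
Set $B_{-1}=0$. By Lemma \ref{lem:design}, for $0\le i\le k$ the difference $B_i-B_{i-1}$ is even and is $O(t^{2i})$. So we can write
\[
B_i(t)-B_{i-1}(t)=t^{2i}E_i(t^2),
\]
where $E_i$ is analytic near zero. Summing over $i$ gives, for $j\le k$,
\[
a_j=[t^{2j}]B_k=\sum_{i=0}^j[u^{j-i}]E_i .
\]
Thus we need only the Taylor coefficients of $E_i$ up to order $k-i$.

For small $\eta>0$, replace $E_i$ by the polynomial of degree at most $k-i$ that interpolates it at the points $u=(n\eta)^2$, $1\le n\le k-i+1$. As $\eta\to0$, the coefficients of this polynomial converge to the required Taylor coefficients. We obtain linear rules, with points and weights independent of $f$, that converge to the given functional for each $f$. The space is finite-dimensional, so the convergence is uniform on $\F$.

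The rule for $E_i$ queries the points $\pm n\eta s$ with $|s|\le i$ and $n\le k-i+1$. Hence a vector $s$ with $|s|=l$ is used only with $n\le k-l+1$. For $1\le l\le2d/5$, we have $\binom d{l-1}\le\frac23\binom dl$. The total number of points is therefore at most
\[
2\sum_{l=0}^k(k-l+1)\binom dl\le2\binom dk\sum_{i\ge0}(i+1)\left(\frac23\right)^i=18\binom dk .
\]
All of these points tend to the origin as $\eta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}: Sample Complexity with a Noisy Oracle}

In this section, we bound the weights of the Diagonal method, and we repeat each query in proportion to its weight.

\subsection{Allocating the Queries}

Consider a rule $\sum_{j=1}^Nc_jf(x_j)$ with nonzero weights and $\sum_j|c_j|\le\Gamma$, and let $T\ge2N$. Query $x_j$ a total of $n_j=\lceil T|c_j|/(2\Gamma)\rceil$ times, and replace $f(x_j)$ by the average of the answers. This uses at most $T/2+N\le T$ queries. The result is an unbiased estimate of the rule, with variance at most
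\[
\sigma^2\sum_j\frac{c_j^2}{n_j}\le\frac{2\sigma^2\Gamma^2}T.
\]
So the noise adds at most
\begin{equation}\label{eq:noise}
\sigma\Gamma\sqrt{2/T}
\end{equation}
to the expected error.

\subsection{Upper Bounding the Weights}

Let $C_n$ be the Chebyshev polynomial of degree $n$. Discrete orthogonality at the points $t_i$ gives
\[
B_k=\sum_{n=0}^{3d}b_nC_n,\qquad b_n=\frac{2-1[n=0]}{3d+1}\sum_{i=0}^{3d}C_n(t_i)B_k(t_i).
\]
Each $b_n$ is thus a combination of the values $B_k(t_i)$ with total absolute weight at most $2$. Chebyshev's differential equation gives $C_n^{(i+2)}(0)=(i^2-n^2)C_n^{(i)}(0)$, and the derivatives of order above $n$ vanish. Hence $|[t^{2j}]C_n|\le(3d)^{2j}/(2j)!$ for $n\le3d$.

It follows that \eqref{eq:method} is a combination of the values $B_k(t_i)$ with total absolute weight at most
\[
2(3d+1)\sum_{j=0}^k\frac{(3d)^{2j}}{3^j(2j)!}
=2(3d+1)\sum_{j=0}^k\left(\frac{27}4\right)^j\frac{(2d/3)^{2j}}{(2j)!}
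\le2(3d+1)\left(\frac{27}4\right)^ke^{2d/3}.
\]
By Lemma \ref{lem:design}, the total absolute weight that $D_k$ gives to the values of $f$ is at most
\[
4(3d+1)\bigl(2e^{2/3}\bigr)^d(9/4)^k .
\]
Since $2e^{2/3}(9/4)^{0.34}<5.14$, we may take
\begin{equation}\label{eq:gamma}
\Gamma=5.2^d\qquad\text{when $k\le0.34\,d$ and $d$ is large.}
\end{equation}

\subsection{Concluding the Proof of Theorem \ref{thm:noise}}

\begin{proof}
Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, so that $e^{H(1/3)}=\beta$. For fixed $0<\theta<1/2$, we use the standard bounds
\[
e^{dH(\theta)-o(d)}\le\binom d{\le\lfloor\theta d\rfloor}\le e^{dH(\theta)} .
\]

(a) If $b<\beta$, choose $\theta<1/3$ with $e^{H(\theta)}>b$. By \eqref{eq:lower}, the error is eventually at least $\tau_{\lfloor\theta d\rfloor}$, which tends to $1$. The estimate zero shows that the error is at most $1$.

If $b>\beta$, choose $1/3<\theta\le0.34$ with $e^{H(\theta)}<b$, and use $D_k$ with $k=\lfloor\theta d\rfloor$. For large $d$, it has at most $\lfloor b^d\rfloor/2$ points. By \eqref{eq:upper}, \eqref{eq:noise} and \eqref{eq:gamma}, its error is at most
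\[
\tau_k+\sqrt2\left(\frac{5.2}{4\sqrt\beta}\right)^d .
\]
Both terms tend to zero, since $\theta>1/3$ and $4\sqrt\beta>5.4$.

(b) Let $d_1=\lfloor d/5\rfloor$ and $k=\lfloor0.34\,d_1\rfloor$. Apply Gaussian Quadrature to the last $d-d_1$ variables of $f$. The result belongs to $\F_3$ in dimension $d_1$ and has the same integral as $f$. Now apply $D_k$ to it in dimension $d_1$. By \eqref{eq:upper} and Hoeffding's inequality, the noiseless error of the combined rule is at most $\exp(-2d_1/150^2)$.

Since $e^{H(0.34)}<1.9$, the number of points is at most
\[
(3d_1+1)\,1.9^{d_1}\,2^{d-d_1}=O\bigl(d\cdot30.4^{d/5}\bigr).
\]
We have $1.98^5>30.43$, so for large $d$ this is at most half of $T=\lfloor1.98^d\rfloor$. The Gaussian weights are positive and sum to one, so we may take $\Gamma=5.2^{d/5}$. The noise term \eqref{eq:noise} is then $O\bigl(\sigma\,(5.2^2/30.4)^{d/10}\bigr)$. Since $5.2^2<30.4$, the claim follows.
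\end{proof}

\section{Proof of Theorem \ref{thm:degree}: Polynomials of Higher Degree}

In this section, $m$ is fixed. We use the Lobatto rule for $\mu$, which generalizes Simpson's Rule \cite{DR}. It gives the weight $w_i$ of \eqref{eq:lobatto} to $z_i$ and the weight $w_0/2$ to each of $\pm1$, and it is exact up to degree $2m-1$. In particular, $(w_0,\dots,w_{m-1})$ is a probability vector with entropy $\log\beta_m$. It is not uniform, because $w_0<1/m$. Hence $\beta_m<m$.

\subsection{Lower Bounding the Number of Queries}

The eigenvalues of $G_m^{\otimes d}$ form a product probability distribution with entropy $d\log\alpha_m$. By Chebyshev's inequality, the eigenvalues larger than $\alpha_m^{-d}e^{d^{2/3}}$ have sum $o(1)$. So for $T\le\alpha_m^de^{-2d^{2/3}}$, the $T$ largest eigenvalues have sum $o(1)$. Lemma \ref{lem:lower} now gives $T^*\ge\alpha_m^{d-o(d)}$ for every $\sigma$.

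Next, we show that $\alpha_m\ge em/\pi$. Let $\xi(\theta)=(e^{2\mathrm ij\theta})_{0\le j<m}$ and $\rho(\theta)=\frac\pi2\sin\theta$. Then
\[
mG_m=\frac1\pi\int_0^\pi\xi(\theta)\xi(\theta)^*\rho(\theta)\,d\theta .
\]
Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $mG_m$, with eigenvalues $\gamma_1,\dots,\gamma_m$. Each $|u_i^*\xi(\theta)|^2d\theta/\pi$ is a probability measure on $[0,\pi]$, under which $\rho$ has mean $\gamma_i$. These measures sum to $m\,d\theta/\pi$. Jensen's inequality gives
\[
\frac1m\sum_i\gamma_i\log\gamma_i\le\frac1\pi\int_0^\pi\rho\log\rho\,d\theta
=\log\frac\pi2+\frac12\int\log(1-x^2)\,d\mu=\log\frac\pi e .
\]
The left side equals $\log m-\log\alpha_m$, which proves the claim.

\subsection{Merging the Two Endpoints}

The next lemma lets us treat the two endpoints of the Lobatto rule as a single point. Its double-zero argument is of the kind used to filter symmetric polynomials by coinciding variables \cite{FS}.

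Write $c^{(n)}$ for $n$ copies of $c$. Fix integers $\kappa_1,\dots,\kappa_{m-1}\ge0$. Let $\mathcal N$ be the set of vectors $n=(n_0,\dots,n_{m-1})$ of nonnegative integers with sum $d$ and with $n_i\ge\kappa_i$ for all $i\ge1$.

\begin{lemma}\label{lem:merge}
Let $f$ be a symmetric polynomial in $d$ variables, of degree at most $2m-1$ in each. For $n\in\mathcal N$, define
\[
g_n(c,y)=f\bigl(c_1^{(n_1)},\dots,c_{m-1}^{(n_{m-1})},y_1,\dots,y_{n_0}\bigr).
\]
Suppose that, for every $n\in\mathcal N$, the polynomial $g_n(c,c_0^{(n_0)})$ in $c_0,\dots,c_{m-1}$ is zero. Then $g_n=0$ for every $n\in\mathcal N$.
\end{lemma}

\begin{proof}
We use induction on $n_0$. The case $n_0=0$ is the hypothesis. Let $n_0\ge1$ and $1\le i<m$. Let $n'\in\mathcal N$ be obtained from $n$ by lowering $n_0$ by one and raising $n_i$ by one. Then $g_{n'}=0$ by induction. Since $f$ is symmetric,
\[
g_n\big|_{y_1=c_i}=g_{n'}(c,y_2,\dots,y_{n_0})=0,
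\qquad
(n_i+1)\,\frac{\partial g_n}{\partial y_1}\bigg|_{y_1=c_i}=\frac{\partial g_{n'}}{\partial c_i}(c,y_2,\dots,y_{n_0})=0 .
\]
The same holds with any $y_j$ in place of $y_1$.

Fix distinct $c_1,\dots,c_{m-1}$. Then $g_n(c,\cdot)$ is divisible by $\prod_{j=1}^{n_0}\prod_{i=1}^{m-1}(y_j-c_i)^2$. The quotient is symmetric and has degree at most one in each $y_j$. So it equals $\sum_lh_le_l(y)$ for some numbers $h_l$, where the $e_l$ are the elementary symmetric polynomials. By hypothesis, its diagonal restriction $\sum_lh_l\binom{n_0}lc_0^l$ is zero. Hence every $h_l$ is zero. Thus $g_n$ vanishes whenever the $c_i$ are distinct, and by continuity $g_n=0$.
\end{proof}

We also need the fact that $w_0\le w_i$ for all $i$. The addition theorem for Legendre polynomials gives
\[
1=P_m(x)^2+2\sum_{j=1}^m\frac{(m-j)!}{(m+j)!}(1-x^2)^jP_m^{(j)}(x)^2 .
\]
At $x=z_i$, Legendre's equation gives $(1-x^2)P_m''=-m(m+1)P_m$. Keeping only the term $j=2$ of the sum, we get
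\[
1\ge P_m(z_i)^2\left(1+\frac{2m(m+1)}{(m-1)(m+2)}\right)\ge3P_m(z_i)^2 .
\]
Therefore $w_i\ge3/(m(m+1))>w_0$.

\subsection{Upper Bounding the Number of Noiseless Queries}

For large $d$, take $\kappa_i=\lceil w_id-d^{2/3}\rceil$. Let $L$ be the product Lobatto rule restricted to the points in which each $z_i$ occurs at least $\kappa_i$ times. By Chebyshev's inequality, the discarded weights have sum $o(1)$. So $L$ has error $o(1)$ on $\F_{2m-1}$.

Fix a set $Z\subset[-1,1]$ of $(2m-1)d+1$ points. Let $X$ consist of all coordinate permutations of the points $(c_0^{(n_0)},\dots,c_{m-1}^{(n_{m-1})})$ with $n\in\mathcal N$ and $c_0,\dots,c_{m-1}\in Z$.

Suppose that $f$ has degree at most $2m-1$ in each variable and vanishes on $X$. Its average $\bar f$ over coordinate permutations also vanishes on $X$. For $\bar f$, the polynomials in the hypothesis of Lemma \ref{lem:merge} have degree at most $(2m-1)d$ and vanish on $Z^m$, so they are zero. By the lemma, $\bar f$ vanishes at every point of $L$. Since $L$ is invariant under permutations, $L(f)=L(\bar f)=0$. By linear algebra, $L$ therefore agrees on $\F_{2m-1}$ with a linear combination of evaluations at $X$.

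It remains to count $X$. For $n\in\mathcal N$, the multinomial theorem and the inequalities $w_0\le w_i$ give
\[
\binom{d}{n_0,\dots,n_{m-1}}\le\prod_{i=0}^{m-1}w_i^{-n_i}
\le w_0^{-(d-\kappa_1-\dots-\kappa_{m-1})}\prod_{i=1}^{m-1}w_i^{-\kappa_i}
=\beta_m^d\,e^{O(d^{2/3})}.
\]
The number of choices of $n$ and $c_0,\dots,c_{m-1}$ is polynomial in $d$. Hence $T^*(\F_{2m-1},\epsilon,0)\le|X|\le\beta_m^{d+o(d)}$.

\subsection{Upper Bounding the Number of Noisy Queries}

Here it is enough to delete light points from a product rule, as in \cite{NSS}. Let $h$ be the entropy of the $m+1$ Lobatto weights. Keep the points of the product rule whose weight is at least $e^{-dh-d^{2/3}}$. There are at most $e^{dh+d^{2/3}}$ of them, and by Chebyshev's inequality the discarded weights have sum $o(1)$. Using \eqref{eq:noise} with $\Gamma=1$ and $T=\lceil2e^{dh+d^{2/3}}\rceil$, we get $T^*\le e^{dh+o(d)}$ for every fixed $\sigma$.

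We now bound $h$. Bernstein's inequality \cite[Theorem 7.3.3]{Sze} states that $\sqrt{1-x^2}\,P_m(x)^2\le2/(\pi m)$ on $[-1,1]$. With $\ell(x)=-\frac12\log(1-x^2)$, we therefore have
\[
\log\frac1{w_i}\le\log\frac{2(m+1)}\pi+\ell(z_i)\quad(i\ge1),\qquad
\log\frac2{w_0}=\log\frac{2(m+1)}\pi+\log\frac{\pi m}2 .
\]
The $m-1$ points $z_i$, with weights $w_i(1-z_i^2)$, are exact up to degree $2m-3$ for the measure $(1-x^2)\,d\mu$. So they form its Gaussian rule. By the Gaussian error formula, this rule does not overestimate a function whose derivative of order $2m-2$ is nonnegative. This covers every even power of $x$. The function $\ell(x)/(1-x^2)$ is a power series in $x^2$ with nonnegative coefficients, so monotone convergence gives
\[
\sum_{i\ge1}w_i\ell(z_i)\le\int\ell\,d\mu=1-\log2 .
\]
Finally, we use $\log x\le x/e$, then $\pi/e<2\log2$, and then $t\log2\le\log(1+t)$ for $t\in[0,1]$. This gives
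\[
h\le\log\frac{e(m+1)}\pi+w_0\log\frac{\pi m}2
\le\log\frac{e(m+1)}\pi+\frac{\pi}{e(m+1)}
\le\log\frac{e(m+3)}\pi ,
\]
and completes the proof of Theorem \ref{thm:degree}. \qed

\section{Proof of Theorem \ref{thm:veronese}: The Veronese Class with Queries in the Cube}

\begin{proof}
The first inequality holds by definition. Let $p=\frac12-\sin\frac12=0.02057\ldots$, and let $k$ be the least integer with $\Prob[\Bin(d,p)>k]\le\epsilon$. Then $k/d\to p$.

By \cite[Theorem 1.1]{NSS}, the minimal error with $n$ queries in $\mathbb R^d$ is one minus the total probability of the $n$ most likely strings of $d$ independent Bernoulli$(p)$ bits. Since $(1-p)/p<50$, for large $d$ we obtain
\begin{equation}\label{eq:ext}
n^{\rm ext}(\epsilon,d)>\binom d{k-1}=\frac k{d-k+1}\binom dk\ge\frac1{50}\binom dk .
\end{equation}

A function $f$ in the Veronese class satisfies $|f|\le1$ on all of $\mathbb R^d$. In each variable, it lies in the span of $1$, $\cos x$ and $\sin x$. Every $g$ in this span satisfies
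\[
\frac{g(t)+g(-t)}2=\cos^2\tfrac t2\;g(0)+\sin^2\tfrac t2\;g(\pi),
\qquad
\int_{-1/2}^{1/2}g(x)\,dx=(1-p)g(0)+p\,g(\pi).
\]
Let $y_l\in[-1,1]$ be the average of $f$ over the points of $\{0,\pi\}^d$ with exactly $l$ nonzero coordinates, and define $Y$ by \eqref{eq:Y}. Then $A(t)=Y(\sin^2\frac t2)$, and the integral of $f$ equals $Y(p)$. So the left side of \eqref{eq:jets} estimates the integral with error at most $\Prob[\Bin(d,p)>k]\le\epsilon$.

The function $\sin^2\frac t2=t^2/4+O(t^4)$ is even. Therefore $a_0,\dots,a_k$ are related to $[u^0]Y,\dots,[u^k]Y$ by an invertible triangular matrix. By \eqref{eq:jets}, our estimate is a fixed linear combination of $a_0,\dots,a_k$. For large $d$, Lemma \ref{lem:shrink} approximates it to any accuracy from at most $18\binom dk$ points of the cube. Together with \eqref{eq:ext}, this gives
\[
n^\square(\epsilon,d)\le18\binom dk\le900\,n^{\rm ext}(\epsilon,d).
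\]
The limit follows from $\binom dk^{1/d}\to p^{-p}(1-p)^{-(1-p)}$.
\end{proof}

\end{document}
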